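# From Orders to Constants: A Sharp Calibration Law for Finite-State Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy whose only memory is one of $K$ action codes is a $K$-state machine. Suppose that every prefix of $N$ independent observations has a $K$-label summary which, together with the remaining observations, predicts a binary target with error at most $\varepsilon$. The worst error of the best online machine is known to lie between $1/22$ and $2$ times $\min\{N\varepsilon,1\}$. We show that, capped at $1/2$, it lies between $\varepsilon/(2^{1/(N-1)}-1)$ and $(2N-3)\varepsilon$. These bounds differ by a factor below $1.39$, and both are sharp. The first is the exact limit as the machine receives more states. The second is approached at the original state budget when $K$ is large and $N\varepsilon$ is small. For every $K\ge2$, the summaries guarantee an advantage over chance exactly when $\varepsilon<(2^{1/(N-1)}-1)/2$. We also settle the dependence on $K$ for binary observations, which had been left open, as part of a law for every alphabet size and every enlarged state budget.

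## 1 Introduction

An agent that sees its last action can use that action as storage. If there are $K$ freely writable codes and nothing else persists, the agent is a finite-state machine with $K$ states. A natural test of whether this is enough memory is to cut the input stream, compress the past into $K$ labels, and check whether the label and the future determine the answer. Anonymous (2026) asked what passing this test at every cut implies for a machine that sees each observation once. Their *calibration profile* $\Gamma_{N,K}(\varepsilon)$ is the worst optimal online error among tasks with cut error at most $\varepsilon$. For $K\ge2$, $N\ge3$ and $\varepsilon\le1/4$, they proved

$$\frac{1-(1-\varepsilon/2)^{\lfloor N/3\rfloor}}2\le\Gamma_{N,K}(\varepsilon)\le\min\Big\{\frac12,\,2(N-1)\varepsilon\Big\}.\tag{1}$$

For large $N$ and small $N\varepsilon$, the two sides are about $N\varepsilon/12$ and $2N\varepsilon$. A separate example gives about $N\varepsilon/3$ when $K=2$. For binary observations, their lower bound loses a further factor of order $\log K$.

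**A chain of lookups.** Let each observation contain a long table of independent bits and a random address in the preceding table. The answer is one if all the addressed bits are one. Take 100 lookups, and let each bit be one with probability $2^{-1/100}$, so that the answer is a fair coin.

Only one lookup straddles any given cut. A one-bit summary can report the conjunction of the earlier lookups, and the decoder can assume that the straddling lookup succeeds. The error is below $0.35\%$. An online machine, however, must compress every table before it learns the address. For any fixed number of states, its error tends to $50\%$ as the tables grow.

**How bad can a task be?** We prove that this example is extremal. For every $K\ge2$ and $N\ge2$,

$$\Gamma_{N,K}(\varepsilon)<\frac12\quad\Longleftrightarrow\quad\varepsilon<\frac{2^{1/(N-1)}-1}2 .$$

Below this threshold and for large $N$, the profile lies between about $N\varepsilon/\ln2$ and $2N\varepsilon$. The constant $1/\ln2$ is exact when the machine may have a much larger, but fixed, number of states. The constant $2$ is the best possible uniformly in $K$ when it receives no additional states.

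**What changes for bits?** The factor $\log K$ in the earlier binary bound is unnecessary. A large $K$ only subtracts about $\log_2K+\log_2\log_2K$ steps from the horizon. If the machine has $L\ge K$ states, the remaining horizon is divided by about $1+\log_2(L/K)$.

**Where the new arguments enter.** The earlier upper bound samples a history consistent with the current label and applies a union bound. We store a rounded belief about the label and analyze it with a sharp martingale inequality. For binary inputs, we occupy most of the memory with one long-lived value, so that short blocks become difficult. Section 7 credits the standard tools used along the way.

## 2 Measuring summaries against machines

We use the model of Anonymous (2026), with separate budgets for labels and states. A *task* consists of independent observations $X_1,\dots,X_N$ on finite alphabets and a target $f(X)\in\{0,1\}$. Throughout, $N\ge2$ and $n=N-1$ is the number of cuts. We write $[K]$ for a set of $K$ labels. For $1\le t\le n$, put

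$$r_t=\min_{e_t,d_t}\mathbb P\{d_t(e_t(X_{\le t}),X_{>t})\ne f(X)\},\qquad E_{\rm cut}(K)=\max_t r_t,$$

where the encoder $e_t$ takes values in $[K]$ and the decoder $d_t$ is Boolean.

An $L$-state machine has a fixed start $S_0$, time-dependent updates $S_t=u_t(S_{t-1},X_t)\in[L]$, and a Boolean readout of $S_N$. Its least possible error is $E_{\rm seq}(L)$. Random updates do not help, because their independent random choices can be fixed. For $L\ge2$, the output can be any Boolean function of $(S_n,X_N)$.

For $2\le K\le L$, define

$$\Gamma_{N,K,L}(\varepsilon)=\sup\{E_{\rm seq}(L):E_{\rm cut}(K)\le\varepsilon\},$$

with the supremum over tasks of length $N$. The profile in (1) is $\Gamma_{N,K}=\Gamma_{N,K,K}$. We write $\Gamma^{(q)}_{N,K,L}$ when every alphabet has at most $q$ symbols. As in the earlier work, observations may be biased.

## 3 The sharp law: two constants and an exact threshold

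Put $\kappa_n=2^{1/n}-1$, so that $\kappa_n\sim(\ln2)/n$.

**Theorem 1 (Sharp calibration profile).** *Let $N\ge2$, $2\le K\le L$ and $\varepsilon\ge0$.*

*(a) The profile satisfies*

$$\min\Big\{\frac12,\frac{\varepsilon}{\kappa_n}\Big\}\le\Gamma_{N,K,L}(\varepsilon)\le\min\Big\{\frac12,(2N-3)\varepsilon\Big\}.\tag{2}$$

*(b) If $m\ge1$ is an integer and $L\ge\binom{m+K-1}{m}$, then*

$$\Gamma_{N,K,L}(\varepsilon)\le\frac{\varepsilon+\eta_m}{\kappa_n},\qquad\eta_m=\min\Big\{\frac Km,\frac1{2\sqrt m}\Big\}.$$

*In particular, $\lim_{L\to\infty}\Gamma_{N,K,L}(\varepsilon)=\min\{1/2,\varepsilon/\kappa_n\}$.*

*(c) If $k$ is an integer with $4\le k\le K$ and $4k^2N\varepsilon\le1$, then*

$$\Gamma_{N,K}(\varepsilon)\ge(1-2/k)(2N-3)\varepsilon.$$

*In particular, $\Gamma_{N,K}(\varepsilon)=(1-o(1))(2N-3)\varepsilon$ whenever $K\to\infty$ and $N\varepsilon\to0$.*

The inequality $e^x-1\le x/(1-x/2)$, applied at $x=(\ln2)/n$, gives $(2N-3)\kappa_n\le2\ln2$. Thus the two sides of (2) are always within a factor $2\ln2<1.39$. Section 4 proves (a) and (b), and Appendix A proves (c).

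**Corollary 2 (Exact threshold at the same state budget).** *For all $N,K\ge2$, we have $\Gamma_{N,K}(\varepsilon)<1/2$ if and only if $\varepsilon<\kappa_n/2$.*

**Corollary 3 (Accuracy budget).** *Let $0<\delta<1/2$. For the guarantee $\Gamma_{N,K,L}(\varepsilon)\le\delta$, the condition $\varepsilon\le\delta/(2N-3)$ is sufficient and the condition $\varepsilon\le\kappa_n\delta$ is necessary. Every $\varepsilon<\kappa_n\delta$ is sufficient once $L$ is large enough.*

Corollary 2 is proved in Section 4.3. Corollary 3 follows at once from (a) and (b). It replaces the earlier necessary tolerance $40\delta/N$ by approximately $0.693\,\delta/N$.

The lower bounds in Theorem 1 use large alphabets. For alphabets of size $q$, define

$$a=\lfloor\log_qL\rfloor,\qquad b=\lfloor\log_q\log_2L\rfloor,\qquad N_0=a+b+1,$$

$$\lambda=1+\lfloor\log_q(L/K)\rfloor,\qquad N_{\rm eff}=\big\lceil(N-N_0)_+/\lambda\big\rceil.$$

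**Theorem 4 (Bounded alphabets).** *Let $q\ge2$, $2\le K\le L$ and $0\le\varepsilon\le1/2$. If $N\le N_0$ or $N\ge N_0+8$, then*

$$2^{-17}\min\{N_{\rm eff}\,\varepsilon,1\}\le\Gamma^{(q)}_{N,K,L}(\varepsilon)\le2\min\{N_{\rm eff}\,\varepsilon,1\}.$$

*The upper bound holds for every $N$.*

Appendix B gives the proof. For $q=2$, $L=K$ and $N\ge\max\{32,\,2\lceil\log_2K\rceil+2\}$, we have $N-N_0\ge N/4\ge8$. Hence

$$\Gamma^{(2)}_{N,K,K}(\varepsilon)=\Theta(\min\{N\varepsilon,1\})$$

with constants independent of $K$. The previous lower bound had order $\min\{N\varepsilon/\log K,1\}$ (Anonymous, 2026, Proposition 11).

## 4 Why the sharp law holds

We first construct machines from summaries, and then construct tasks that are hard for every machine.

### 4.1 From separate summaries to a stored belief

Fix optimal pairs $(e_t,d_t)$ at all cuts.

**The upper bound in (2).** We use the posterior compiler of Anonymous (2026, Proposition 4), omitting its last resampling step. Let $R_0$ be the empty prefix. For $t\le n$, put $P_t=R_{t-1}X_t$ and $S_t=e_t(P_t)$. For $t<n$, draw a fresh prefix $R_t$ from the prefix law conditioned on $e_t(R_t)=S_t$. This draw depends only on $S_t$, so the construction is a randomized $K$-state machine.

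By induction, each of $P_t$ and $R_t$ has the prefix law and is independent of $X_{>t}$. They have the same label. Comparing both with the decoder shows that $f(P_tX_{>t})$ and $f(R_tX_{>t})=f(P_{t+1}X_{>t+1})$ differ with probability at most $2r_t$. The output $d_n(S_n,X_N)$ therefore has error at most $2\sum_{t<n}r_t+r_n\le(2N-3)\varepsilon$. A constant output has error at most $1/2$. ∎

For part (b), the following inequality replaces the union bound.

**Lemma 5 (Martingale inequality).** *Let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_n$ be $\sigma$-fields on a finite probability space. Let $f\in\{0,1\}$ be $\mathcal G_0$-measurable, and put $M_t=\mathbb E[f\mid\mathcal G_t]$. If each $c_t\in[0,1]$ is $\mathcal G_t$-measurable, then*

$$n\kappa_n\,\mathbb E\min\{M_n,1-M_n\}\le\sum_{t=1}^n\mathbb E|M_{t-1}-c_t|.$$

*Proof.* For integers $k\ge1$, define

$$g_k(u)=k\,(u^{1-1/k}-u)\quad(0<u\le1),\qquad\phi_k(y)=g_k(\max\{y,1-y\})\quad(0\le y\le1).$$

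The function $g_k$ is concave, with $g_k(1)=0$ and $g_k'(1)=-1$. Hence $g_k(u)\le1-u$. Also $g_k'(1/2)=(k-1)2^{1/k}-k\le0$, because $(1-1/k)^k\le1/2$. Thus $\phi_k$ is concave on $[0,1]$ and vanishes at both endpoints.

We claim that for $k\ge2$, every random variable $Y\in[0,1]$ and every constant $c\in[0,1]$ satisfy

$$\phi_k(\mathbb EY)\le\mathbb E\phi_{k-1}(Y)+\mathbb E|Y-c|.\tag{3}$$

By symmetry, assume $c\ge1/2$. Write $c=\rho^{k-1}$ with $0<\rho\le1$. The tangent to $g_k$ at $\rho^k$ is

$$\psi(y)=c+\Big(\frac{k-1}{\rho}-k\Big)y.$$

It satisfies $\psi(0)=c$ and

$$\psi(c)=(k-1)(\rho^{k-2}-\rho^{k-1})=g_{k-1}(c)\le1-c\le c.$$

So $\psi$ is nonincreasing, and $\psi(1)\le1-c$.

For $y\ge1/2$, tangency gives $\psi(y)\ge\phi_k(y)$. For $y<1/2$, we have $\psi(y)\ge\psi(1-y)\ge\phi_k(y)$. Hence $\psi\ge\phi_k$ on $[0,1]$.

The function $\phi_{k-1}(y)+|y-c|$ is concave on each of $[0,c]$ and $[c,1]$. It is at least $\psi(y)$ at $y=0,c,1$, and therefore everywhere. Since $\phi_k(\mathbb EY)\le\psi(\mathbb EY)=\mathbb E\psi(Y)$, this proves (3).

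Because $M_0$ is Boolean,

$$\mathbb E\big[|M_0-c_1|\,\big|\,\mathcal G_1\big]=M_1(1-c_1)+(1-M_1)c_1\ge\min\{M_1,1-M_1\}=\phi_1(M_1).$$

For $t=2,\dots,n$, apply (3) conditionally on $\mathcal G_t$, with $k=t$ and $Y=M_{t-1}$. Adding the results gives

$$\mathbb E\phi_n(M_n)\le\sum_{t=1}^n\mathbb E|M_{t-1}-c_t|.$$

Finally, concavity gives $\phi_n(y)\ge2\phi_n(1/2)\min\{y,1-y\}$, and $2\phi_n(1/2)=n\kappa_n$. ∎

**Proposition 6 (Belief compiler).** *If $L\ge\binom{m+K-1}m$, every task satisfies*

$$E_{\rm seq}(L)\le\frac1{\kappa_n}\Big(\eta_m+\frac1n\sum_{t=1}^nr_t\Big).$$

*Proof.* The states are the $\binom{m+K-1}m$ probability vectors on $[K]$ whose entries are multiples of $1/m$. For any probability vector $\pi$ and suffix $w$, put $D_t(\pi,w)=\sum_j\pi(j)\,d_t(j,w)$. For each fixed $\pi$, some state $\sigma$ satisfies

$$\mathbb E\,|D_t(\pi,X_{>t})-D_t(\sigma,X_{>t})|\le\eta_m.\tag{4}$$

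To obtain $K/m$, round all but one coordinate down and put the remaining mass on the last. To obtain $1/(2\sqrt m)$, let $\sigma$ be the empirical distribution of $m$ independent samples from $\pi$. For each $w$, the variable $D_t(\sigma,w)$ has mean $D_t(\pi,w)$ and variance at most $1/(4m)$. So some outcome of the samples achieves that bound.

Define the updates in order of time. Once $u_1,\dots,u_{t-1}$ are fixed, let $\pi_t(s,x)$ be the conditional law of the true label $e_t(X_{\le t})$ given $S_{t-1}=s$ and $X_t=x$. Let $u_t(s,x)$ be a state satisfying (4) for this vector. Pairs $(s,x)$ of probability zero are treated arbitrarily.

Put $\mathcal G_t=\sigma(S_t,X_{>t})$ and $M_t=\mathbb E[f\mid\mathcal G_t]$. These $\sigma$-fields decrease, and $f$ is $\mathcal G_0$-measurable. Independence of prefix and suffix gives

$$\mathbb E[d_t(e_t(X_{\le t}),X_{>t})\mid\mathcal G_{t-1}]=D_t(\pi_t(S_{t-1},X_t),X_{>t}).$$

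Conditional expectation contracts the $L^1$ norm, so this variable is within $r_t$ of $M_{t-1}$ in $L^1$. By (4) and the same independence, it is within $\eta_m$ of $c_t=D_t(S_t,X_{>t})$, which is $\mathcal G_t$-measurable. Hence $\mathbb E|M_{t-1}-c_t|\le r_t+\eta_m$.

At the last step, output the more likely value of $f$ given $(S_n,X_N)$. The error is $\mathbb E\min\{M_n,1-M_n\}$, and Lemma 5 completes the proof. ∎

This proves the inequality in Theorem 1(b). The limit follows from the lower bound below.

### 4.2 Why every machine pays at every cut

Let $V_1,\dots,V_N$ be finite random variables. For $t\le n$, let $B_t$ be a table of $D$ independent entries with a finite law $\nu_t$, and let $J_t$ be a uniform address in $[D]$. All these objects are independent. A *lookup stream* has observations

$$X_t=(V_t,J_{t-1},B_t),$$

with $J_0$ and $B_N$ omitted. Its *hidden values* are $U_t=B_t(J_t)$. They are independent of one another and of $V$. At cut $t$, the prefix determines $U_1,\dots,U_{t-1}$ and the suffix determines $U_{t+1},\dots,U_n$.

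**Lemma 7 (Hiding all lookups).** *For a deterministic $L$-state machine, put $W=(V,J,S_1,\dots,S_n)$. The law of $(U,W)$ is within total variation distance $\sqrt{n\ln L/(2D)}$ of the product of its two marginals.*

*Proof.* Put $C_t=(S_{t-1},V_t,J_{t-1})$, which is independent of $B_t$. Once $V$ and $J$ are fixed, specifying the state path imposes one separate condition on each table. Given $W$, the tables are therefore independent, and $B_t$ has its conditional law given $(C_t,S_t)$. The address $J_t$ is independent of $(C_t,S_t,B_t)$. With mutual information measured in nats,

$$I(U;W)=\sum_{t=1}^n\frac1D\sum_{j\in[D]}I(B_t(j);C_t,S_t)\le\frac1D\sum_{t=1}^nI(B_t;C_t,S_t)\le\frac{n\ln L}D.$$

The first inequality uses independence of the table entries. The second uses $I(B_t;C_t)=0$ and $S_t\in[L]$. Pinsker's inequality finishes the proof. ∎

The output of the machine is a function of $W$. For a target depending only on $(U,V)$, we may thus compute the error as if $U$ were independent of $W$. We call this the *decoupled law*. The difference in error tends to zero as $D\to\infty$, uniformly over $L$-state machines.

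**The lower bound in (2).** Put $\rho=2^{-1/n}$ and $\theta=\min\{1,2\varepsilon/\kappa_n\}$. Let each $U_t$ be Bernoulli$(\rho)$, let $V_N=G$ be Bernoulli$(\theta)$, and let the other $V_t$ be constant. Take

$$f=G\prod_{t=1}^nU_t.$$

At cut $t$, send the bit $\prod_{i<t}U_i$ and decode as though $U_t=1$. The error is

$$\theta\rho^{n-1}(1-\rho)=\theta\kappa_n/2\le\varepsilon.$$

Under the decoupled law, $\prod_tU_t$ is a fair bit independent of $G$ and the output. Every machine then has error at least $\theta/2$. Letting $D\to\infty$ gives $\Gamma_{N,K,L}(\varepsilon)\ge\theta/2=\min\{1/2,\varepsilon/\kappa_n\}$. ∎

### 4.3 Returning to the original state budget

*Proof of Corollary 2.* If $\varepsilon\ge\kappa_n/2$, then (2) gives $\Gamma_{N,K}(\varepsilon)=1/2$.

Otherwise, Theorem 1(b) provides $L$ and $\gamma>0$, depending only on $N,K,\varepsilon$, such that every admissible task has an $L$-state machine with error at most $1/2-\gamma$. Its state paths partition the inputs into at most $L^N$ product sets, and its output is constant on each. One of these sets, say $R$, must satisfy

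$$\big|\mathbb E[(-1)^f\mathbf 1_R]\big|\ge2\gamma L^{-N}.$$

Two states suffice to test membership in a product set. Predicting the majority value of $f$ on $R$ and on its complement gives error at most $1/2-\gamma L^{-N}$. This bound is uniform over admissible tasks. ∎

## 5 Two points about scope

The limit in Theorem 1(b) chooses the worst task after $L$ is fixed. Any single finite task can be solved exactly with enough states. What no state budget can do is improve on $\min\{1/2,\varepsilon/\kappa_n\}$ for the whole class.

The lower bound of Theorem 4 excludes seven horizons, and some exception is unavoidable. Take $q=2$, $L=2^{a+1}-1$ and $N=N_0+1$. A machine can store the first $a+1$ bits, giving up only on the least likely string. After the next bit it can store the truth table of the remaining function. Its error is at most $1/(L+1)$ for every task, although $N_{\rm eff}=1$.

## 6 Consequences for previous-action policies

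Suppose that observations are exogenous, that $K$ action codes are freely writable and exactly echoed, and that the only reward is for a correct terminal decision. The optimal return is then $1-E_{\rm seq}(K)$ (Anonymous, 2026, Section 6). Corollary 2 gives the exact cut accuracy that certifies a return bounded above $1/2$ throughout the task class. By Theorem 1, adding action codes improves the worst-case return gap by a factor of at most $2\ln2$ when observations are unrestricted. With binary observations, extra codes can serve as an input buffer, and Theorem 4 shows that this use is optimal up to a constant factor.

## 7 Related work

**From cut messages to streaming memory.** The closest work is Anonymous (2026), which introduced the profile, proved (1) and identified the binary-input gap. Its compiler builds on the prefix resampling of Woodruff & Yang (2019) and Du et al. (2023). Our upper bound $(2N-3)\varepsilon$ is a minor adjustment of that compiler, and our contribution there is the matching lower bound. Delayed queries and the packing step in Appendix B also follow Anonymous (2026). The correlation recursion in that appendix is the argument of Goldreich (2010, Lemma A.6). The description of exact width by suffix responses is classical; see Brody et al. (2011).

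**Rounded beliefs.** Belief grids are an established tool for partially observed control (Lovejoy, 1991). Feng & Meng (2026) study the memory needed by rounded filters for positive hidden Markov models, where contraction controls the rounding errors. Proposition 6 assumes no contraction, and its labels need not form a Markov chain.

**Proof techniques.** Lemma 5 uses the special-function method of Burkholder (1984). We have not found this particular inequality in the literature. The sampling bound in (4) is Maurey's argument (Pisier, 1981). Lemma 7 applies the standard information bound for the index problem along a chain; see Kremer et al. (1999) for that problem. Section 4.3 uses the usual rectangle decomposition of a protocol. Appendix A realizes the familiar factor two between free centers and data-point centers in clustering, with a dual certificate of the type used for facility location (Jain & Vazirani, 2001).

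## 8 Discussion

Two effects contribute to the calibration cost. A machine can lose one lookup at every step, while each cut summary loses only one in total. This costs exactly $\min\{1/2,\varepsilon/\kappa_n\}$ in the limit of large memory. A machine with exactly $K$ states may also lack a state in which to record its uncertainty, and this raises the cost to nearly $(2N-3)\varepsilon$.

We have not determined the exact same-budget profile for fixed $K$ and $N\ge3$ below the threshold. There, (2) leaves a factor of at most $2\ln2$. The constants in Theorem 4 are not optimized.

## A The factor two at the same state budget

We prove Theorem 1(c). The task maintains a $K$-valued register that is occasionally overwritten by a hidden value. A cut decoder can hedge among the possible new values. The machine needs all $K$ states for runs with no overwrite, so it has none left for hedging.

### A.1 The task and its cuts

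Partition $[K]$ into groups whose sizes lie between $k$ and $2k-1$. Let $g(h)$ be the group of $h$, and give the members of each group distinct positions $i(h)\in[2k]$. Put $\alpha=1/(2k)$.

A query $Z$ consists of independent fair bits $T_g$, one per group, and an independent uniform $I\in[2k]$. Define

$$w_h(Z)=T_{g(h)}\oplus\mathbf 1\{I=i(h)\}.$$

For Boolean functions of $Z$, let $\operatorname{dist}$ denote the probability of disagreement. Distinct members of one group are at distance $2\alpha$. Members of different groups are at distance $1/2\ge4\alpha$.

Use a lookup stream with the following ingredients.

- $V_1=H_1$ is uniform on $[K]$.
- For $1\le t<n$, $V_{t+1}=F_t$ is a Bernoulli$(p)$ flag, where $p=\varepsilon/\alpha$. The hidden value $U_t$ lists a uniform member $U_t(g)$ of every group $g$.
- $U_n$ is a fair bit, and $V_N=(G,Z)$, where $G$ is Bernoulli$(2\varepsilon)$ and independent of $Z$.

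Set $H_{t+1}=U_t(g(H_t))$ if $F_t=1$, and $H_{t+1}=H_t$ otherwise. The target is $U_n$ if $G=1$, and $w_{H_n}(Z)$ if $G=0$.

At cut $t$, send $H_t$. If $t<n$, the decoder knows the target unless $G=0$ and $F_t$ is the last flag equal to one. In that case it outputs $T_{g(H_t)}$ and errs with conditional probability $\alpha$. Its error is at most $p\alpha=\varepsilon$. At cut $n$, the decoder has to guess only when $G=1$, and its error is $\varepsilon$. Hence $E_{\rm cut}(K)\le\varepsilon$.

### A.2 The error of every machine

Let $\beta=1-(1-p)^{n-1}$ be the probability that some flag equals one. The hypothesis gives $\beta\le Np\le1/(2k)$.

Work under the decoupled law. The event $G=1$ contributes $\varepsilon$ to the error. Now condition on $G=0$ and on any value of $J_n$. Each state $s$ at time $n$ determines an output function $y_s(Z)$, and $X_N$ is independent of $(H_1,F,S_n)$.

If all flags are zero, then $H_n=H_1$. Otherwise, given $W$, the value $H_n$ is uniform in the group of $H_1$. The conditional error is therefore at least $\mathcal C/K$, where

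$$\mathcal C=(1-\beta)\sum_h\min_s\operatorname{dist}(w_h,y_s)+\beta\sum_g\min_s\sum_{h\in g}\operatorname{dist}(w_h,y_s).$$

We claim that every Boolean function $y$ satisfies

$$(1-\beta)\sum_h\big(\alpha-\operatorname{dist}(w_h,y)\big)_++\beta\sum_g\Big(2\alpha(|g|-1)-\sum_{h\in g}\operatorname{dist}(w_h,y)\Big)_+\le(1-\beta)\alpha.\tag{5}$$

Let $\xi=\min_h\operatorname{dist}(w_h,y)$. The open balls of radius $\alpha$ around the $w_h$ are disjoint, so the first term equals $(1-\beta)(\alpha-\min\{\xi,\alpha\})$.

A group contributes to the second term only if one of its members is at distance less than $2\alpha$ from $y$. Thus at most one group $g$ contributes. The triangle inequality through a nearest $w_h$ gives

$$\sum_{h\in g}\operatorname{dist}(w_h,y)\ge2\alpha(|g|-1)-|g|\xi.$$

Averaging the triangle inequality over pairs in $g$ shows that the same sum is at least $|g|\alpha$. So the second term of (5) is at most $\beta|g|\min\{\xi,\alpha\}$. Since $\beta|g|\le\beta(2k-1)\le1-\beta$, the claim follows.

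Sum (5) over the $K$ functions $y_s$. For each $h$ and each $g$, keep only the term of a minimizing state, and use $x_+\ge x$. This yields

$$(1-\beta)K\alpha+2\alpha\beta\sum_g(|g|-1)-\mathcal C\le(1-\beta)K\alpha.$$

There are at most $K/k$ groups, so $\mathcal C/K\ge2\alpha\beta(1-1/k)$.

Finally, $\beta\ge(n-1)p\,(1-Np/2)\ge(n-1)p\,(1-\frac1{4k})$ and $1-2\varepsilon\ge1-\frac1{4k}$. The total decoupled error is at least

$$\varepsilon+2(n-1)\varepsilon\Big(1-\frac1k\Big)\Big(1-\frac1{4k}\Big)^2\ge\Big(1-\frac2k\Big)(2N-3)\varepsilon.$$

Apply Lemma 7 and let $D\to\infty$. ∎

## B Bounded observation alphabets

We prove Theorem 4, using its notation $a,b,N_0,\lambda,N_{\rm eff}$.

### B.1 The upper bound: buffering between selected cuts

The *response* of a prefix is the function that it induces on suffixes. A function with at most $L$ distinct responses at each cut is computed by an $L$-state machine that stores the current response.

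At a cut $t\le a$, any function has at most $q^a\le L$ responses. At a cut $t\ge N-b$, it has at most $2^{q^b}\le L$. If $N\le N_0$, these cases cover all cuts, so the profile is zero.

Otherwise, $N-N_0$ consecutive cuts remain. Select the first of them and every $\lambda$-th one after it, for a total of $N_{\rm eff}$. Merge observations so that only the selected cuts remain. Theorem 1(a) gives a $K$-state machine for the merged task with error at most $\min\{1/2,(2N_{\rm eff}-1)\varepsilon\}$.

Each of the $N-N_0$ cuts lies at most $\lambda-1$ steps after a selected cut. There, the function computed by this machine has at most $Kq^{\lambda-1}\le L$ responses. It is therefore computable with $L$ states on the original stream. ∎

### B.2 One block

If $\ell\ge6\log_2(2Q)$, there are $Q$ words $C_x\in\{0,1\}^\ell$ such that these words and their complements have pairwise relative distance at least $1/4$. This follows from the greedy construction of Gilbert (1952), since an open ball of radius $1/4$ has measure at most $e^{-\ell/8}\le1/(2Q)$.

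Let $Q$ and $\ell$ be powers of $q$ satisfying this condition. A *$(Q,\ell)$-block* presents a uniform $B\in[Q]$ in base $q$, then a Bernoulli$(\varepsilon)$ bit $R$, and then a uniform $J\in[\ell]$ in base $q$. These observations are independent. The value of the block is $F=R\cdot C_B(J)$. Predicting zero has error at most $\varepsilon$.

**Lemma 8 (One-block correlation).** *If a Boolean prediction $\widehat F$ depends on $B$ only through a label with at most $Q/2$ values, then $|\mathbb E(-1)^{F+\widehat F}|\le1-\varepsilon/8$.*

*Proof.* On $R=1$, each label determines a word of length $\ell$. That word is at distance less than $1/8$ from at most one $C_x$. At least half the values of $B$ thus have conditional error at least $1/8$, and the total error is at least $\varepsilon/16$. The same holds for $1-\widehat F$. ∎

Below, shorter tasks are extended to length $N$ by ignored observations at the beginning. These do not increase the cut error. Fixing their values shows that they do not reduce the optimal execution error.

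**Short horizons.** Suppose $N_0+8\le N<N_0+21\lambda$, so that $N_{\rm eff}\le21$. Use one block with $Q=q^{a+2}\ge2L$ and $\ell=q^{b+6}$. This choice is valid because

$$6\log_2(2Q)\le6(1+2\log_2q+\log_2L)\le18q^{b+1}\le\ell.$$

The block has length $N_0+8$ and cut error at most $\varepsilon$. Lemma 8 gives $E_{\rm seq}(L)\ge\varepsilon/16$, which proves the lower bound in this range.

### B.3 Long horizons: occupying the spare states

Now suppose $m=\lfloor(N-N_0)/(21\lambda)\rfloor\ge1$. Take $m$ independent blocks with $Q=\ell=q^{\lambda+9}$. Each has length $2\lambda+19\le21\lambda$. Let $P$ be the XOR of their values.

If $K\ge2q^4$, let $M$ be the largest power of $q$ with $2q^3M\le K$. Let $\ell_0$ be the least power of $q$ that is at least $6\log_2K$, so that $\ell_0<q^4\log_2K$. Choose $M$ words $C'_x$ of length $\ell_0$ as in Section B.2. The stream presents a uniform *key* $A\in[M]$, then the blocks, and then a uniform $Z\in[\ell_0]$, with $A$ and $Z$ written in base $q$. Its target is

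$$f=C'_A(Z)\oplus P.$$

The key takes at most $a-3$ observations and $Z$ takes at most $b+4$. The total length is at most $N_0+21\lambda m\le N$.

If $K<2q^4$, set $M=1$, regard $A$ as constant, present only the blocks, and let $f=P$. In both cases $2M\le K<2q^4M$.

**Every cut has error at most $\varepsilon$.** Within the key, send the digits read so far. Within the blocks, send $A$ and the XOR of the completed blocks, and let the decoder treat an unfinished block as zero. After at most three digits of $Z$, send $A$, $P$ and those digits, using at most $2Mq^3\le K$ labels. After four or more digits, at most $\ell_0/q^4\le\log_2K$ suffixes remain, so the encoder can send the answer for each of them.

**An accurate machine divides its states among the keys.** Fix a deterministic $L$-state machine with error $\delta$. Let $t_0$ be the time just before the first block and $t_1$ the time at the end of the last block.

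When $M>1$, the state at $t_1$ determines the output as a function of $Z$. Let $(\widehat A,\widehat P)$ index a nearest word among the $C'_x$ and their complements. If this pair is wrong, the output function is at distance at least $1/8$ from the correct word. Hence

$$\mathbb P\{(\widehat A,\widehat P)\ne(A,P)\}\le8\delta.\tag{6}$$

When $M=1$, take $\widehat A=A$ and let $\widehat P$ be the output, so that (6) again holds.

For $t_0\le t\le t_1$, say that a state *belongs to $x$ at time $t$* if continuing from it on fresh observations gives $\widehat A=x$ with probability greater than $1/2$. A state belongs to at most one key at each time. Writing $k_t(x)$ for the number of states that belong to $x$, we have $\sum_xk_t(x)\le L$.

Let $\tau$ be the first time in $[t_0,t_1]$ at which the state does not belong to the true key, with $\tau=\infty$ if there is none. Both $A$ and the event $\{\tau=t\}$ are determined by $X_{\le t}$. Given any such prefix with $\tau=t$, the probability that $\widehat A\ne A$ is at least $1/2$. By (6),

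$$\mathbb P\{\tau<\infty\}\le16\delta.$$

For each key $x$, define a machine $\mathcal M_x$ on the blocks. It simulates the original machine with $A=x$, but enters an extra absorbing state as soon as the simulated state does not belong to $x$. It outputs $\widehat P$, or zero if absorbed. Its error $\delta_x$ for the target $P$ satisfies

$$\frac1M\sum_x\delta_x\le24\delta.\tag{7}$$

At time $t$ it has $k_t(x)+1$ states. Since $L<q^\lambda K<2q^{\lambda+4}M$, the average of this number over $x$ is at most

$$L/M+1\le2L/M<4q^{\lambda+4}\le Q/8.$$

Call a block *narrow for $x$* if $\mathcal M_x$ has at most $Q/2$ states just after reading that block's $B$. By Markov's inequality, each block fails to be narrow for at most a quarter of the keys. By Markov's inequality again, at least half the keys have at least $m/2$ narrow blocks.

**Each narrow block reduces correlation.** Fix such a key $x$. Let $F_i$ be the value of block $i$, put $\chi_i=(-1)^{F_i}$, and let $\sigma_i$ be the state of $\mathcal M_x$ after that block. Define

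$$\gamma_i=\mathbb E\big|\mathbb E[\chi_1\cdots\chi_i\mid\sigma_i]\big|,\qquad\gamma_0=1.$$

Choose a sign function $h$ with $\gamma_i=\mathbb E[\chi_1\cdots\chi_i\,h(\sigma_i)]$. Let $v(s)$ be the expectation of $\chi_ih(\sigma_i)$ when block $i$ is entered in state $s$. Independence of the blocks gives

$$\gamma_i=\mathbb E[\chi_1\cdots\chi_{i-1}\,v(\sigma_{i-1})]\le\gamma_{i-1}\max_s|v(s)|.$$

The maximum is always at most one. For a narrow block it is at most $1-\varepsilon/8$, by Lemma 8. Thus $1-2\delta_x\le\gamma_m\le e^{-m\varepsilon/16}$.

This holds for at least half the keys, so (7) gives

$$24\delta\ge\frac{1-e^{-m\varepsilon/16}}4\ge\frac18\min\Big\{\frac{m\varepsilon}{16},1\Big\}.$$

Finally, $N_{\rm eff}\le21(m+1)\le42m$ and $24\cdot8\cdot16\cdot42<2^{17}$. Therefore $\delta\ge2^{-17}\min\{N_{\rm eff}\,\varepsilon,1\}$, which completes the proof of Theorem 4. ∎
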